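# The Limiting Accuracy of Coordinate Gradient Descent for Nonseparable ℓ1 Filter Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate gradient descent for $f(x)+c\|Lx\|_1$ can stop at a nonstationary point. We ask how large the error can be when $L$ applies fixed finite filters on a lattice and any window of width $w$ may be updated. The error is the root-mean-square stationarity residual, in the worst case over data and domains. For a single filter whose symbol $\ell$ has a real zero, in any dimension, its exact order is $cw^{-\gamma}$, where $\gamma$ is the largest $p$ for which $|\ell|^{1/p}$ is Lipschitz. Thus $\gamma=k$ for $k$th differences on a line and $\gamma=2$ for the Laplacian. Every rational $\gamma\ge1$ occurs in the plane. With several filters the error is $O(c/w)$, and the sum of horizontal and vertical $k$th difference penalties attains this order for every $k\ge1$. For strongly convex $f$ with Lipschitz gradient, greedy and random window selection converge linearly down to the corresponding level of the objective. For the two Gauss-Seidel rules of Bai, Ng and Qi, the worst-case error is exactly $c$.

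**AMS subject classifications:** 65K05, 65F22, 65N55

**Key words:** Coordinate descent, nonseparable penalty, trend filtering, Fourier symbol, worst-case error.

## 1. Introduction

Let $f$ be continuously differentiable, let $c>0$, and consider

$$\min_{x\in\mathbb R^n}F_c(x)\overset{\text{def}}{=}f(x)+cP(x),\qquad P(x)=\|Lx\|_1. \tag{1.1}$$

The coordinates are indexed by a set $\Omega\subset\mathbb Z^D$ of $n$ sites. The matrix $L$ is built from fixed nonzero real filters $a^1,\dots,a^m$ of finite support. It has one row for each pair $(l,j)$ with $j+\operatorname{supp}a^l\subseteq\Omega$, namely

$$(Lx)_{l,j}=\sum_t a^l_t\,x_{j+t}. \tag{1.2}$$

This class contains the anisotropic form of total variation restoration [11], trend filtering [13], and Kronecker trend filtering on images [12].

Tseng and Yun [14] developed the coordinate gradient descent (CGD) method for separable penalties. Bai, Ng and Qi [1] carried it over to (1.1). Their Gauss-Seidel rule matches the blocks to the stencil: it sweeps over pairs of adjacent sites for first differences and over triples for second differences. Their convergence results assume the Gauss-Southwell-$q$ condition, under which the chosen block achieves a fixed fraction of the decrease predicted for a full step.

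Small blocks need not satisfy that condition. Friedman *et al.* [4] observed that coordinate descent can get stuck on the fused lasso. Fornasier *et al.* [3] studied overlapping blocks for total variation, and Lee and Nam [8] showed that such primal methods can miss the minimizer. Hintermüller and Langer [6] estimated the distance from the limit of a subspace correction method to the minimizer in terms of quantities evaluated at that limit. On the dual problem, overlapping methods do converge [2]. Park [9] proved that the dual total variation energy error decays linearly down to a threshold $O(|\Omega|/\delta^2)$, where $\delta$ is the overlap. More recently, Park [10] characterized the energy contraction factor of successive subspace correction for composite quadratic problems. These results do not determine how the error of a stalled primal method depends on the block width and on $L$.

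This paper studies that dependence. A *window of width $w$* is a subset of $\Omega$ contained in a lattice cube with $w$ sites per side. We call $x$ *$w$-stationary* if $F_c'(x;d)\ge0$ for every $d$ supported in such a window. These are the points at which no window of width $w$ gives a nonzero CGD direction. Define

$$\operatorname{res}(x)=\operatorname{dist}\big(0,\nabla f(x)+c\,\partial P(x)\big),\qquad \kappa(w)=\sup\frac{\operatorname{res}(x)}{c\sqrt n}, \tag{1.3}$$

where the supremum is over all $\Omega$, $f$, $c$ and all $w$-stationary $x$. If $f$ is $\mu$-strongly convex and $x^*$ solves (1.1), then $\|x-x^*\|\le\operatorname{res}(x)/\mu$. All our lower bounds use denoising problems for which equality holds with $\mu=1$.

Our main result, Theorem 4.1, concerns a single filter whose symbol $\ell(\xi)=\sum_ta_te^{\mathrm it\cdot\xi}$ has a real zero. It states that

$$\kappa(w)\asymp w^{-\gamma},\qquad \gamma=\max\{p\ge1:\ |\ell|^{1/p}\text{ is Lipschitz}\}. \tag{1.4}$$

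On a line, higher-order differences therefore make windows much more accurate. This gain can disappear when filters are combined. Penalizing the horizontal and vertical $k$th differences of an image gives $\kappa(w)\asymp w^{-1}$ for every $k\ge1$ (Corollary 5.1), whereas penalizing its Laplacian gives $w^{-2}$.

The upper bounds come from a Gauss-Southwell-$q$ inequality with an additive error. We prove it by joining local dual variables with a partition of unity, a device used for dual total variation problems in [2, 9]. A first-order estimate then gives $O(1/w)$, the primal counterpart of the threshold in [9]. To reach the exponent $\gamma$, we use that differences of local dual variables approximately solve $L^Th=0$. Our interior estimate for this equation is modeled on Hörmander's comparison of a symbol with its derivatives [7, Chapters 10–11].

We use the following notation. The Euclidean norm is $\|\cdot\|$, and $\|h\|_S$ is that norm over the lattice points of $S$. We write $Q(z,R)=\{v\in\mathbb R^D:\|v-z\|_\infty\le R\}$ and fix an integer $\rho\ge1$ such that all filters are supported in $Q(0,\rho)$. The symbol of $a^l$ is $\ell_l$. The set $U$ consists of the vectors $u$, indexed by the rows of $L$, with $\|u\|_\infty\le1$. For functions $h=(h_1,\dots,h_m)$ on $\mathbb Z^D$, put

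$$(Ah)(j)=\sum_l\sum_ta^l_t\,h_l(j-t).$$

Vectors are extended by zero, so $Au$ equals $L^Tu$ on $\Omega$ and vanishes elsewhere. Constants $C$, and those implied by $\asymp$, depend only on $D$, the filters and the exponent $p$ in use.

Section 2 describes the method and treats the rules of [1]. Section 3 proves the upper bounds and convergence results. Section 4 constructs worst cases and proves (1.4). Section 5 treats image penalties with several filters, and Section 6 concludes.

## 2. The coordinate gradient descent method on windows

Fix $\tau>0$. For $J\subseteq\Omega$ and $g=\nabla f(x)$, let $d(x;J)$ be the minimizer in

$$q(x;J)=\min_{\operatorname{supp}d\subseteq J}\Big\{g^Td+\frac\tau2\|d\|^2+cP(x+d)-cP(x)\Big\}. \tag{2.1}$$

For the upper bounds, a small family of windows will suffice. Put

$$s=w/14,\qquad Q_b=Q(sb,6s),\qquad J_b=Q_b\cap\Omega\qquad(b\in\mathbb Z^D). \tag{2.2}$$

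Since $12s<w$, each $J_b$ is a window of width $w$. Every point lies in at most $13^D$ of the cubes $Q_b$. Let $\mathcal B=\{b:J_b\ne\emptyset\}$ and $N=|\mathcal B|$. If $\Omega$ is a box whose sides are at least $w$, then $N\le Cn/w^D$.

**Algorithm 2.1.** (CGD on windows)

*Step 0.* Take $x^0\in\mathbb R^n$ and set $k=0$.

*Step 1.* Select $b^k\in\mathcal B$ by one of three rules: (i) in a fixed cyclic order; (ii) uniformly at random, independently of the past; (iii) as a minimizer of $q(x^k;J_b)$.

*Step 2.* Set $x^{k+1}=x^k+d(x^k;J_{b^k})$, increase $k$ by one, and return to Step 1.

**Remark 2.1.** This is the iteration of [1] with exact subproblems, Hessian approximation $\tau I$ and unit stepsize. The definition of $w$-stationarity involves neither the Hessian approximation nor the stepsize. Our lower bounds therefore hold for all such choices and for every selection of windows of width $w$.

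### 2.1. Properties of the search direction

The next two lemmas hold for any matrix $L$. For fixed $x$, let $G(u)=\|Lx\|_1-u^TLx$. If $u\in U$, every row contributes a nonnegative term to $G(u)$. Moreover,

$$\partial P(x)=\{L^Tu:\ u\in U,\ G(u)=0\}.$$

**Lemma 2.1.** *For every $x$ and $J\subseteq\Omega$,*

$$-q(x;J)=\min_{u\in U}\Big\{\frac1{2\tau}\|g+cL^Tu\|_J^2+cG(u)\Big\}. \tag{2.3}$$

*The function $q(\cdot\,;J)$ is continuous, and the following are equivalent:*

(a) *$F_c'(x;d)\ge0$ for all $d$ supported in $J$;*

(b) *$q(x;J)=0$;*

(c) *some $u\in U$ satisfies $G(u)=0$ and $g+cL^Tu=0$ on $J$.*

*Proof.* Write $P(x+d)=\max_{u\in U}u^TL(x+d)$ in (2.1). The resulting function is convex in $d$ and linear in $u$, and $U$ is compact. Exchanging the minimum and maximum, and minimizing in $d$, gives (2.3). Continuity and the equivalence of (b) and (c) follow from (2.3). The convex function minimized in (2.1) vanishes at $0$ and has directional derivatives $F_c'(x;d)$ there. Hence (a) and (b) are equivalent. □

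**Lemma 2.2.** *Let $f(x)=\frac12\|x-y\|^2$. Then $0$ is $w$-stationary if and only if, for each window $J$ of width $w$, some $u^J\in U$ satisfies $y=cL^Tu^J$ on $J$. Moreover, $\operatorname{res}(0)=\|x^*\|$, $F_c(0)-F_c(x^*)=\frac12\|x^*\|^2$, and*

$$\sqrt n\,\operatorname{res}(0)\ge y^Td-c\|Ld\|_1\qquad\text{whenever }\|d\|_\infty\le1. \tag{2.4}$$

*Proof.* At $x=0$ we have $G\equiv0$ and $g=-y$, so Lemma 2.1 gives the first assertion. By Moreau's decomposition, $y-x^*$ is the projection of $y$ onto $cL^TU$. Hence $\operatorname{res}(0)=\|x^*\|$. The relation $(y-x^*)^Tx^*=cP(x^*)$ gives the objective gap. Finally, for $u\in U$,

$$\sqrt n\,\|y-cL^Tu\|\ge(y-cL^Tu)^Td\ge y^Td-c\|Ld\|_1.\qquad\square$$

We can now treat the two rules of [1]. Let $L^{(1)}$ be the $(n-1)\times n$ first difference matrix, and let $L^{(2)}=\operatorname{tridiag}(-1,2,-1)$ have order $n$. The latter has two boundary rows besides those of the form (1.2). They are included in the following result.

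**Proposition 2.1.** *Let $\Omega=\{1,\dots,n\}$ with $n\ge9$, and let $(L,w)$ be $(L^{(1)},2)$ or $(L^{(2)},3)$.*

(a) *If $x$ is $w$-stationary, then $\|\nabla f(x)+cv\|_\infty\le c$ for some $v\in\partial P(x)$. In particular, $\operatorname{res}(x)\le c\sqrt n$.*

(b) *Let $f(x)=\frac12\|x-y\|^2$, where $y=c$ on $\{4,\dots,n-3\}$ and $y=0$ elsewhere. Then $0$ is $w$-stationary and $\|x^*\|\ge(1-8/n)\,c\sqrt n$.*

*Proof.* (a) We first write any $d$ as a sum of vectors $d^\nu$, each supported in a window of width $w$, such that

$$\sum_\nu\|Ld^\nu\|_1\le\|Ld\|_1+\|d\|_1. \tag{2.5}$$

For $L^{(1)}$, take half the restriction of $d$ to $\{\nu,\nu+1\}\cap\Omega$, for $0\le\nu\le n$. Row $j$ contributes $\frac12(|d_j-d_{j+1}|+|d_j|+|d_{j+1}|)$ to the left side, which gives (2.5).

For $L=L^{(2)}$, use the coordinate vectors $e_\nu$ to write

$$d=\frac14\sum_\nu(Ld)_\nu\,e_\nu+\frac14\sum_\nu d_\nu\,(4I-L)e_\nu .$$

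Each term is supported on at most three adjacent sites. The matrix $4L-L^2$ has diagonal $(3,2,\dots,2,3)$, entries $-1$ on its second off-diagonals, and zeros elsewhere. Thus all columns of $L$ and of $4L-L^2$ have $\ell_1$ norm at most $4$, and (2.5) follows.

Each row contributes to $P'(x;d)$ either a linear function of $(Ld)_j$ or $|(Ld)_j|$. Comparing row by row,

$$\sum_\nu P'(x;d^\nu)-P'(x;d)\le\sum_\nu\|Ld^\nu\|_1-\|Ld\|_1\le\|d\|_1 .$$

Summing the inequalities $F_c'(x;d^\nu)\ge0$ gives $F_c'(x;d)+c\|d\|_1\ge0$. The left side is the support function of the compact convex set $\nabla f(x)+c\,\partial P(x)+[-c,c]^n$. That set therefore contains $0$.

(b) Windows on which $y$ vanishes give no descent. For $L^{(1)}$, let $d$ be supported on an adjacent pair meeting $\operatorname{supp}y$. Then $d_1=d_n=0$, so $\|Ld\|_1\ge2\|d\|_\infty\ge y^Td/c$.

For $L^{(2)}$, let $J=\{j-1,j,j+1\}$ meet $\operatorname{supp}y$, so that $3\le j\le n-2$. Solve $-v_{i-1}+2v_i-v_{i+1}=y_i/c$ for $i\in J$, with $v_{j\pm2}=0$. The inverse of this $3\times3$ system is nonnegative, with row sums $\frac32,2,\frac32$. Hence $0\le v\le2$. Put $u^J=v-1$ on $\{j-2,\dots,j+2\}$ and $u^J=0$ elsewhere. Then $u^J\in U$ and $cL^Tu^J=y$ on $J$.

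In both cases $0$ is $w$-stationary. Taking $d=(1,\dots,1)^T$ in (2.4) gives $\sqrt n\|x^*\|\ge c(n-6)-2c$. □

**Remark 2.2.** For both rules, the supremum of $\operatorname{res}(x)/\sqrt n$ over all $n\ge9$ and all stalled points is thus exactly $c$. In example (b), the Gauss-Seidel iteration started at $0$ never moves. The surrogate direction of [1, (2.2)] also vanishes there. Hence the global convergence announced in [1] for the Gauss-Seidel rule does not hold in the sense of convergence to stationary points. The example does not contradict the results of [1] that assume the Gauss-Southwell-$q$ condition.

## 3. Convergence analysis

From now on $L$ has the form (1.2).

**Assumption 3.1.** *Either $p=1$ and the filters are arbitrary, or $p>1$, $m=1$ and $|\ell|^{1/p}$ is Lipschitz on $\mathbb R^D$.*

In the second case, the symbol controls its derivatives as follows.

**Lemma 3.1.** *Let $p>1$ and let $|\ell|^{1/p}$ be Lipschitz. For every $\epsilon>0$ there is $C_\epsilon$ such that*

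$$s^{-|\alpha|}|\partial^\alpha\ell(\xi)|\le\epsilon|\ell(\xi)|+C_\epsilon s^{-p}$$

*for all $\xi\in\mathbb R^D$, all $s>0$ and all multi-indices with $0<|\alpha|<p$.*

*Proof.* For $0<\delta\le1$ and $\|\eta\|_\infty\le1$, the Lipschitz condition gives

$$|\ell(\xi+\delta\eta)|\le C(|\ell(\xi)|+\delta^p).$$

The Taylor polynomial in $\eta$ of degree $\lceil p\rceil-1$ satisfies the same bound, because the remainder is $O(\delta^{\lceil p\rceil})$. All norms on this space of polynomials are equivalent. Therefore

$$\delta^{|\alpha|}|\partial^\alpha\ell(\xi)|\le C(|\ell(\xi)|+\delta^p).$$

This also holds for $\delta>1$, since $\partial^\alpha\ell$ is bounded. Take $\delta=\Lambda/s$ with $\Lambda=\max\{1,C/\epsilon\}$ and divide by $\Lambda^{|\alpha|}$. □

Fix a smooth $\phi\ge0$, supported in $(-1,1)^D$, with $\sum_{b\in\mathbb Z^D}\phi(\cdot-b)=1$. Put $\phi_b(j)=\phi(j/s-b)$. The next lemma is the interior estimate. Its last step is the absorption argument familiar from Caccioppoli inequalities [5].

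**Lemma 3.2.** *Under Assumption 3.1, for all $s>0$, $b\in\mathbb Z^D$ and $h$,*

$$\|A(\phi_bh)\|\le2\|Ah\|_{Q(sb,5s)}+Cs^{-p}\|h\|_{Q(sb,5s)}. \tag{3.1}$$

*Proof.* Write $S=\|Ah\|_{Q(sb,5s)}$ and $H=\|h\|_{Q(sb,5s)}$. Let $s_k=2^{-k}s$ and $R_k=5s-4s_k$, so that $R_0=s$ and $R_{k+1}=R_k+2s_k$.

Put $\psi_0=\phi_b$. Choose smooth functions $\psi_{k+1}:\mathbb R^D\to[0,1]$ that equal $1$ on $Q(sb,R_k+s_k)$ and are supported in $Q(sb,R_{k+1})$. Using products of one-dimensional cutoffs, we can arrange that

$$|\partial^\alpha\psi_k|\le Cs_k^{-|\alpha|}\qquad(k\ge0,\ |\alpha|\le\lceil p\rceil).$$

Let $E_k=\|A(\psi_kh)\|$.

Suppose $s_k\ge\rho$, and put $v=\psi_{k+1}h$. Then $\psi_kv=\psi_kh$, $\psi_kAv=\psi_kAh$ and $\|v\|\le H$. Let $A_\alpha$ be the operator $A$ with each $a^l_t$ replaced by $t^\alpha a^l_t$. Expanding $\psi_k(j-t)$ about $j$ gives

$$A(\psi_kh)=\psi_kAh+\sum_{0<|\alpha|<p}\frac{(-1)^{|\alpha|}}{\alpha!}(\partial^\alpha\psi_k)\,A_\alpha v+\mathcal R,$$

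where $\|\mathcal R\|\le Cs_k^{-\lceil p\rceil}H\le Cs_k^{-p}H$.

If $p=1$, the sum is empty. Otherwise $m=1$, and the filter $t^\alpha a_t$ has symbol $(-\mathrm i)^{|\alpha|}\partial^\alpha\ell$. Plancherel's theorem and Lemma 3.1 give

$$s_k^{-|\alpha|}\|A_\alpha v\|\le\epsilon\|Av\|+C_\epsilon s_k^{-p}H.$$

Since $\|Av\|=E_{k+1}$, a sufficiently small fixed $\epsilon$ yields, in either case,

$$E_k\le S+2^{-p-1}E_{k+1}+Cs_k^{-p}H. \tag{3.2}$$

Let $K\ge0$ be the first index with $s_K<\rho$. Then $E_K\le CH\le Cs_K^{-p}H$. Iterating (3.2),

$$E_0\le S\sum_{k\ge0}2^{-(p+1)k}+Cs^{-p}H\sum_{k\ge0}2^{-k},$$

which proves (3.1). □

We can now compare the decrease available in the windows (2.2) with that of a full step.

**Theorem 3.1.** *Under Assumption 3.1 there is $C_0\ge1$, depending only on $D$, the filters and $p$, such that for every $x$ and $w\ge1$,*

$$-q(x;\Omega)\le C_0\sum_{b\in\mathcal B}\big(-q(x;J_b)\big)+\frac{C_0c^2n}{\tau w^{2p}}. \tag{3.3}$$

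*If $q(x;J_b)=0$ for all $b\in\mathcal B$, then $\operatorname{res}(x)\le Cc\sqrt n\,w^{-p}$. In particular, $\kappa(w)\le Cw^{-p}$.*

*Proof.* For each $b\in\mathbb Z^D$, let $u^b$ attain the minimum in (2.3) for $J_b$. If $J_b$ is empty, take $u^b=\operatorname{sign}(Lx)$. Define

$$u_{l,j}=\sum_b\phi_b(j)\,u^b_{l,j},\qquad r=g+cAu,\qquad r^b=g+cAu^b .$$

The functions $r$ and $r^b$ vanish outside $\Omega$. Each entry of $u$ is a convex combination of the corresponding entries of the $u^b$. Since the row terms of $G$ are affine and nonnegative,

$$u\in U,\qquad G(u)\le\sum_bG(u^b). \tag{3.4}$$

We claim that

$$\|r\|^2\le C\sum_b\|r^b\|_{J_b}^2+Cc^2nw^{-2p}. \tag{3.5}$$

The cells $Q(sb,s/2)\subset Q_b$ cover $\mathbb R^D$ with bounded overlap. If $s<2\rho$, then $w<28\rho$, and (3.5) follows by using $|r-r^b|\le Cc$ at the sites of $\Omega$ in each cell.

Suppose $s\ge2\rho$. On the cell $Q(sb,s/2)$,

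$$r=r^b+c\sum_{\|b'-b\|_\infty\le1}A\big(\phi_{b'}(u^{b'}-u^b)\big),$$

because every other $\phi_{b'}$ vanishes within distance $\rho$ of the cell. For the indices in this sum, $Q(sb',5s)\subseteq Q_b\cap Q_{b'}$. Also $cA(u^{b'}-u^b)=r^{b'}-r^b$.

Let $n_b$ count the rows $(l,j)$ with $j\in Q_b$. Then $\|u^{b'}-u^b\|_{Q_b}^2\le4n_b$, and Lemma 3.2 gives

$$\|r\|_{Q(sb,s/2)}^2\le C\sum_{\|b'-b\|_\infty\le1}\|r^{b'}\|_{J_{b'}}^2+Cc^2s^{-2p}n_b .$$

Since $\sum_bn_b\le13^Dmn$, summation over $b$ proves (3.5).

Insert $u$ into (2.3) with $J=\Omega$. Then (3.4) and (3.5) give (3.3). If all $q(x;J_b)$ vanish, then $G(u^b)=0$ and $\|r^b\|_{J_b}=0$ for every $b$. Hence $G(u)=0$, so $r\in\nabla f(x)+c\,\partial P(x)$, and (3.5) bounds $\operatorname{res}(x)$. □

**Theorem 3.2.** *Let Assumption 3.1 hold, let $\nabla f$ be $\tau$-Lipschitz, and let $\{x^k\}$ be generated by Algorithm 2.1.*

(a) *Under rule (i), every cluster point $\bar x$ satisfies $\operatorname{res}(\bar x)\le Cc\sqrt n\,w^{-p}$.*

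(b) *Suppose also that $f$ is $\mu$-strongly convex, and put $F^*=\min F_c$. Under rule (ii) or (iii),*

$$\mathbb E F_c(x^k)-F^*\le\Big(1-\frac{\mu}{C_0\tau N}\Big)^k\big(F_c(x^0)-F^*\big)+\frac{C_0c^2n}{\mu w^{2p}}. \tag{3.6}$$

*Proof.* The Lipschitz condition and the strong convexity of the subproblem (2.1) give

$$F_c(x^{k+1})-F_c(x^k)\le q(x^k;J_{b^k})\le-\frac\tau2\|x^{k+1}-x^k\|^2. \tag{3.7}$$

(a) If a cluster point exists, the monotone sequence $F_c(x^k)$ converges. By (3.7), $q(x^k;J_{b^k})\to0$ and $x^{k+1}-x^k\to0$. Each $b\in\mathcal B$ is selected within $N$ steps of every index of a subsequence converging to $\bar x$. By continuity, $q(\bar x;J_b)=0$ for all $b$, and Theorem 3.1 applies.

(b) Use the trial direction $d=(\mu/\tau)(x^*-x)$ in (2.1). Convexity of $P$ and strong convexity of $f$ give

$$q(x;\Omega)\le\frac\mu\tau\Big(g^T(x^*-x)+\frac\mu2\|x^*-x\|^2+cP(x^*)-cP(x)\Big)\le-\frac\mu\tau\big(F_c(x)-F^*\big).$$

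Let $E$ denote the last term of (3.6). By (3.3),

$$\frac1N\sum_{b\in\mathcal B}q(x;J_b)\le-\frac{\mu}{C_0\tau N}\big(F_c(x)-F^*-E\big).$$

Under either rule, the conditional expectation of $q(x^k;J_{b^k})$ is at most this average at $x=x^k$. By (3.7), the numbers $e_k=\mathbb EF_c(x^k)-F^*-E$ satisfy $e_{k+1}\le(1-\mu/(C_0\tau N))\,e_k$. This proves (3.6). □

## 4. Worst-case results

We now construct denoising problems for which the method never leaves $0$. Fix $w$, let $\Omega=\{1,\dots,M\}^D$ with $M$ large, and put

$$T(j)=\max\{0,\ \operatorname{dist}_\infty(j,\mathbb Z^D\setminus\Omega)-2\rho w\}.$$

Given a nonempty window $J$ of width $w$, choose $j^0\in J$ and put $V_J=Q(j^0,\rho w)\cap\mathbb Z^D$. We shall use three facts.

* **(F1)** The values of $Ah$ on $J$ depend only on $h$ on $V_J$, since $w-1+\rho\le\rho w$.
* **(F2)** We have $|T(j)-T(j^0)|\le\rho w$ for $j\in V_J$.
* **(F3)** If $T(j^0)>0$, then $(l,j)$ is a row of $L$ for every $l$ and every $j\in V_J$. Likewise, $(l,j)$ is a row whenever $T(j)>0$.

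For a single filter, define

$$\omega(\delta)=\sup\{|\ell(\xi)|:\ \xi\in\mathbb R^D,\ |\ell(\xi)|\le\delta\|\nabla\ell(\xi)\|_\infty\},$$

with $\sup\emptyset=0$.

**Lemma 4.1.** *If $m=1$, then $\kappa(w)\ge\omega\big(1/(80\rho^2w)\big)$ for all $w\ge1$.*

*Proof.* Put $\delta=1/(80\rho^2w)$, and suppose $0<|\ell(\xi)|\le\delta|\partial_\nu\ell(\xi)|$ for some coordinate $\nu$. It suffices to show that $\kappa(w)\ge|\ell(\xi)|$.

We first find a solution of $Ah=0$ that stays close to the wave $e^{-\mathrm i\xi\cdot j}$ across a window. The polynomial

$$\Phi(z)=\sum_ta_te^{\mathrm it\cdot\xi}z^{t_\nu+\rho}$$

has degree at most $2\rho$. It satisfies $\Phi(1)=\ell(\xi)$ and $\Phi'(1)=\rho\ell(\xi)-\mathrm i\partial_\nu\ell(\xi)$. Thus

$$|\Phi'(1)/\Phi(1)|\ge\delta^{-1}-\rho\ge(2\delta)^{-1}.$$

The quotient $\Phi'(1)/\Phi(1)$ is the sum of $1/(1-z)$ over the roots of $\Phi$. Some root $z$ therefore has $|1-z|\le4\rho\delta$, and so $|\log z|\le8\rho\delta$. Consequently,

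$$|z^k-1|\le e^{1/10}-1<\tfrac18\qquad\text{for integers }|k|\le\rho w. \tag{4.1}$$

The function $h(j)=e^{-\mathrm i\xi\cdot j}z^{-j_\nu}$ satisfies $Ah=z^{-\rho}\Phi(z)h=0$.

Now define

$$\chi=\min\{1,T/(8\rho w)\},\qquad u(j)=4\chi(j)\cos(\xi\cdot j),\qquad y=cL^Tu .$$

For a window $J$, set

$$u^J(j)=u(j)-4\chi(j^0)\operatorname{Re}\big(e^{-\mathrm i\xi\cdot j}z^{-(j_\nu-j^0_\nu)}\big)$$

on the rows in $V_J$, and $u^J=0$ on the other rows. By (F2) and (4.1), $|u^J|\le4(\frac18+\frac18)=1$. If $\chi(j^0)=0$, nothing has been subtracted. Otherwise, by (F3), we have subtracted a solution of $Ah=0$ on all of $V_J$. In both cases (F1) gives $cL^Tu^J=y$ on $J$. By Lemma 2.2, $0$ is $w$-stationary for $f(x)=\frac12\|x-y\|^2$.

In (2.4), take $d(j)=\operatorname{Re}\big(\overline{\ell(\xi)}e^{\mathrm i\xi\cdot j}\big)/|\ell(\xi)|$. Then $(Ld)_j=|\ell(\xi)|\cos(\xi\cdot j)$, so

$$\frac{\operatorname{res}(0)}{c\sqrt n}\ge|\ell(\xi)|\Big(\frac4n\sum_j\chi(j)\cos^2(\xi\cdot j)-1\Big).$$

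As $M\to\infty$, we have $\chi=1$ on all but $o(n)$ sites. The average of $\cos^2(\xi\cdot j)$ tends to $\frac12$ or $1$. The right side thus has a limit of at least $|\ell(\xi)|$. □

We also need a standard consequence of the Tarski-Seidenberg theorem and Puiseux expansion [7, Appendix A.2]. A finite supremum of a semialgebraic function over a semialgebraic family of sets is semialgebraic in the parameter. A positive semialgebraic function of $\delta>0$ equals $K\delta^\gamma(1+o(1))$ as $\delta\downarrow0$, for some $K>0$ and some rational $\gamma$.

**Theorem 4.1.** *Let $L$ be given by (1.2) with a single filter, whose symbol is $\ell$.*

(a) *Suppose $\ell$ has a real zero. Then there is a largest $p\ge1$ for which $|\ell|^{1/p}$ is Lipschitz. This number $\gamma$ is rational, and*

$$C^{-1}w^{-\gamma}\le\kappa(w)\le Cw^{-\gamma}\qquad\text{for all }w\ge1. \tag{4.2}$$

*It is also the largest $p$ for which there is a bound*

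$$\|\nabla\ell(\xi)\|_\infty\le C|\ell(\xi)|^{1-1/p}\qquad\text{wherever }\ell(\xi)\ne0. \tag{4.3}$$

(b) *If $\ell$ has no real zero, then $\kappa(w)=O(w^{-p})$ for every $p\ge1$.*

*Proof.* In case (b), every $|\ell|^{1/p}$ is smooth and periodic, so Theorem 3.1 applies.

In case (a), the function $\omega$ is bounded and nondecreasing, and $\omega(\delta)\le C\delta$. It is also positive. Otherwise, for some $\delta$, we would have $\|\nabla\ell\|_\infty<|\ell|/\delta$ wherever $\ell\ne0$. Then $\log|\ell|$ would stay bounded along a segment up to the first zero of $\ell$ on it, which is impossible.

The functions $|\ell|^2$ and $|\partial_\nu\ell|^2$ are polynomials in the cosines and sines of the coordinates of $\xi$. Hence $\omega$ is semialgebraic, and there is a rational $\gamma\ge1$ such that

$$\omega(\delta)\le C\delta^\gamma\quad(\delta>0),\qquad\omega(\delta)\ge C^{-1}\delta^\gamma\quad(0<\delta\le1).$$

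Lemma 4.1 now gives the lower bound in (4.2).

At a point where $\ell$ and $\nabla\ell$ are nonzero, put $\delta=|\ell|/\|\nabla\ell\|_\infty$. Then $|\ell|\le\omega(\delta)\le C\delta^\gamma$, which is (4.3) with $p=\gamma$.

For any $p\ge1$, (4.3) implies that the continuous function $|\ell|^{1/p}$ has bounded gradient off its zero set. It is therefore Lipschitz. By Theorem 3.1, the Lipschitz property implies $\kappa(w)\le Cw^{-p}$. For $p=\gamma$ this gives the upper bound in (4.2). For $p>\gamma$ it would contradict the lower bound. This proves both characterizations of $\gamma$. □

**Remark 4.1.** In case (a), Lemmas 2.2 and 4.1 give, for each $w$, denoising problems on large cubes for which $x^0=0$ leads to

$$F_c(x^k)-F^*\ge C^{-1}c^2nw^{-2\gamma}\qquad\text{for all }k.$$

Thus the last term of (3.6), with $p=\gamma$, has the best possible order in $c$, $n$ and $w$.

**Example 1.** Let $D=1$. Near a real zero $\xi_0$ of multiplicity $k$, the function $|\ell|^{1/p}$ is $|\xi-\xi_0|^{k/p}$ times a smooth positive function. Hence $\gamma$ is the least multiplicity of a real zero. For the $k$th difference, $\ell=(e^{\mathrm i\xi}-1)^k$ and $\gamma=k$.

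**Example 2.** For the $k$th power of the lattice Laplacian,

$$|\ell|^{1/(2k)}=2\Big(\sum_\nu\sin^2(\xi_\nu/2)\Big)^{1/2}.$$

This is Lipschitz and vanishes to exactly first order at $0$, so $\gamma=2k$.

Let $\Delta_\nu$ be the forward difference in direction $\nu$. For $\Delta_1^k\Delta_2^k$ we have $|\ell|^{1/k}=4|\sin(\xi_1/2)\sin(\xi_2/2)|$. This is Lipschitz and vanishes to exactly first order at $(0,\pi)$. Hence $\gamma=k$, although the operator has order $2k$.

**Example 3.** Every rational exponent $\gamma\ge1$ occurs for $D=2$. Example 2 supplies $\gamma=1$. For positive integers $k$ and $r$, take the real filter with symbol $\ell=VB^r$, where

$$V=1-e^{\mathrm i\xi_1}+\sin^{2k}(\xi_2/2),\qquad B=\sin^2(\xi_1/2)+\sin^2(\xi_2/2).$$

On $[-\pi,\pi]^2$ we have $|V|\asymp|\xi_1|+\xi_2^{2k}$, because $\operatorname{Re}(1-e^{\mathrm i\xi_1})\ge0$. Also $B\asymp\|\xi\|^2$. Therefore $|V|+\|\nabla B\|\le C\sqrt B$ and $B\le C|V|^{1/k}$. For $\xi\neq0$ it follows that

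$$\frac{\|\nabla\ell\|_\infty}{|\ell|}\le\frac C{|V|}+\frac C{\sqrt B}\le\frac C{|V|}\le C|\ell|^{-k/(k+r)}.$$

On the line $\xi_1=0$ we have $|\partial_1\ell|/|\ell|=1/|V|\asymp|\ell|^{-k/(k+r)}$. By (4.3), $\gamma=1+r/k$. For instance, $k=2$ and $r=1$ give $\kappa(w)\asymp w^{-3/2}$.

## 5. Application to image restoration

Image penalties usually contain several filters. A standard choice is $\|\Delta_1^kx\|_1+\|\Delta_2^kx\|_1$. By Theorem 4.1, each term alone has $\kappa(w)\asymp w^{-k}$. The next result shows that their sum only achieves the general bound $O(1/w)$.

**Theorem 5.1.** *Let $m\ge2$. Suppose there is $\xi\in\frac\pi2\mathbb Z^D$ at which $\ell_1$ and $\ell_2$ are nonzero and the ratio $R=\ell_1/\ell_2$ satisfies*

$$R(\xi)^2\in\mathbb R,\qquad\nabla|R|(\xi)\ne0.$$

*Then $\kappa(w)\asymp w^{-1}$, whatever the other filters are.*

*Proof.* The upper bound is Theorem 3.1 with $p=1$.

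The function $|R|$ is even and $2\pi$-periodic, so $\nabla|R|(\xi)\ne0$ excludes $\xi\in\pi\mathbb Z^D$. Some coordinate of $\xi$ is therefore an odd multiple of $\pi/2$. Translating $a^2$ by one site in that direction multiplies $R(\xi)$ by $\pm\mathrm i$, and changes neither $|R|$ nor $P$. After increasing $\rho$ if necessary, we may assume that $R(\xi)$ is real.

Choose $\beta\in\mathbb C$ with $|\beta|=1$ such that $\beta\ell_l(\xi)=\mathrm i\lambda_l$ for $l=1,2$, with $\lambda_l$ real and nonzero. Define

$$X(j)=\operatorname{Re}(\beta e^{\mathrm i\xi\cdot j}),\qquad v_1(j)=\frac{\cos(\xi\cdot j)}{\lambda_1},\qquad v_2(j)=-\frac{\cos(\xi\cdot j)}{\lambda_2},$$

and $v_l=0$ for $l>2$. Let $\sigma=\operatorname{sign}(LX)$, with $\operatorname{sign}0=0$. For $l=1,2$ we have $(LX)_{l,j}=-\lambda_l\sin(\xi\cdot j)$. Since $\xi\cdot j\in\frac\pi2\mathbb Z$, the supports of $\sigma$ and $v$ are disjoint.

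Choose $\nu$ with $\partial_\nu|R|(\xi)\ne0$, and put $\Theta=(\partial_\nu R/R)(\xi)$. Then $\operatorname{Re}\Theta\ne0$. The identities $\ell_l(\xi)/\lambda_l=\mathrm i\bar\beta$ and $\sum_tt_\nu a^l_te^{\mathrm it\cdot\xi}=-\mathrm i\partial_\nu\ell_l(\xi)$, for $l=1,2$, give

$$Av=0,\qquad A(j_\nu v)(j)=-\operatorname{Re}\big(\Theta\bar\beta e^{-\mathrm i\xi\cdot j}\big). \tag{5.1}$$

The periodic function $e^{2\mathrm i\xi\cdot j}$ has mean zero. Hence the periodic function $X\cdot A(j_\nu v)$ has mean $-\frac12\operatorname{Re}\Theta$.

Take $\Omega$ and $T$ as in Section 4. Choose $\epsilon$ with $|\epsilon|=1/(\rho\|v\|_\infty)$ and $\epsilon\operatorname{Re}\Theta<0$. Set

$$y=cL^T\Big(\sigma+\frac\epsilon wTv\Big).$$

For a window $J$, put

$$u^J=\sigma+\frac\epsilon w\big(T-T(j^0)\big)v$$

on the rows in $V_J$, and $u^J=0$ elsewhere. By (F2) and the disjointness of supports, $u^J\in U$. By (F1), (F3) and $Av=0$, we have $cL^Tu^J=y$ on $J$. Thus $0$ is $w$-stationary for $f(x)=\frac12\|x-y\|^2$.

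Let $M$ be a large multiple of $8$, and define

$$\Omega'=\{j:\ M/8<j_\nu\le M/4,\quad 3M/8<j_{\nu'}\le M/2\ \text{ for }\nu'\ne\nu\}.$$

Within distance $\rho$ of $\Omega'$ we have $T(j)=j_\nu-2\rho w$. Hence $A(Tv)=A(j_\nu v)$ on $\Omega'$.

Let $d=X$ on $\Omega'$ and $d=0$ elsewhere. Except in $O(M^{D-1})$ rows, each entry of $Ld$ is zero or equals the corresponding entry of $LX$. Therefore $\sigma^TLd-\|Ld\|_1=O(M^{D-1})$, and

$$y^Td-c\|Ld\|_1=\frac{c\,|\epsilon\operatorname{Re}\Theta|}{2w}\Big(\frac M8\Big)^D+O(cM^{D-1}).$$

Apply (2.4) and let $M\to\infty$. This gives $\kappa(w)\ge8^{-D}|\epsilon\operatorname{Re}\Theta|/(2w)$. □

Write $\Delta^\alpha=\Delta_1^{\alpha_1}\cdots\Delta_D^{\alpha_D}$, with $\Delta^0=I$.

**Corollary 5.1.** *Suppose the filters include nonzero multiples of $\Delta^\alpha$ and $\Delta^{\alpha'}$, where $\alpha-\alpha'$ is neither zero nor an odd multiple of a coordinate vector. Then $\kappa(w)\asymp w^{-1}$.*

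*Proof.* Put $\theta=\alpha-\alpha'$. Either $\theta$ has a nonzero even entry, or it has two odd entries. So there is a nonempty set $S$ of coordinates on which the entries of $\theta$ are nonzero and have an even sum. Take $\xi_\nu=\pi/2$ for $\nu\in S$ and $\xi_\nu=\pi$ otherwise. Both symbols are nonzero at $\xi$.

Up to a real factor, $R=\prod_\nu(e^{\mathrm i\xi_\nu}-1)^{\theta_\nu}$. Since $(\mathrm i-1)^2=-2\mathrm i$, the number $R(\xi)^2$ is real. For $\nu\in S$ we have $\partial_\nu\log|R|(\xi)=\theta_\nu/2\ne0$. Theorem 5.1 applies. □

Table 1 collects the resulting orders. Here $k\ge1$ and $\eta>0$ are fixed, and $\mathcal L$ is the five-point Laplacian.

Table 1: Exact order of the worst-case error.

| Domain | Penalty $P(x)$ | Order of $\kappa(w)$ |
|---|---|---|
| line | $\lVert\Delta^kx\rVert_1$ | $w^{-k}$ |
| line | $\lVert\Delta^kx\rVert_1+\eta\lVert x\rVert_1$, $k$ even | $w^{-1}$ |
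| plane | $\lVert\mathcal L^kx\rVert_1$ | $w^{-2k}$ |
| plane | $\lVert\Delta_1^k\Delta_2^kx\rVert_1$ | $w^{-k}$ |
| plane | $\lVert\Delta_1^kx\rVert_1+\lVert\Delta_2^kx\rVert_1$ | $w^{-1}$ |
| plane | $\lVert\Delta_1^2x\rVert_1+2\lVert\Delta_1\Delta_2x\rVert_1+\lVert\Delta_2^2x\rVert_1$ | $w^{-1}$ |

**Remark 5.1.** Suppose every $w$-stationary point of a denoising problem must be within root-mean-square distance $\varepsilon\le c$ of the minimizer, for all data and image sizes. For the Laplacian penalty, the smallest sufficient width has order $(c/\varepsilon)^{1/2}$. For separately penalized horizontal and vertical second differences, it has order $c/\varepsilon$. For deblurring with $f(x)=\|Kx-y\|^2$ and $\tau\ge2\|K\|^2$, Theorem 3.2(a) applies for any $K$, and Theorem 3.2(b) applies when $K$ is injective.

## 6. Concluding remarks

We have measured the accuracy that coordinate gradient descent loses when a nonseparable filter penalty is minimized one window at a time. For one filter whose symbol has a real zero, the worst-case error has exact order $cw^{-\gamma}$, and $\gamma$ can be read from the symbol. For several filters the error is $O(c/w)$, and Theorem 5.1 gives a condition under which this cannot be improved. The lower bounds use data that depend on $w$ and domains that are large compared with $w$, so they do not describe typical images.

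Two questions remain open here. We have not classified all families of several filters; for example, Corollary 5.1 does not cover the pair $\Delta^2,\Delta^3$ on a line. We have also determined the best constant only for the two rules in Proposition 2.1.

## References

[1] Z.-J. Bai, M. K. Ng, and L. Qi, *A coordinate gradient descent method for nonsmooth nonseparable minimization*, Numer. Math. Theor. Meth. Appl., 2 (2009), pp. 377–402.

[2] H. Chang, X.-C. Tai, L.-L. Wang, and D. Yang, *Convergence rate of overlapping domain decomposition methods for the Rudin–Osher–Fatemi model based on a dual formulation*, SIAM J. Imaging Sci., 8 (2015), pp. 564–591.

[3] M. Fornasier, A. Langer, and C.-B. Schönlieb, *A convergent overlapping domain decomposition method for total variation minimization*, Numer. Math., 116 (2010), pp. 645–685.

[4] J. Friedman, T. Hastie, H. Höfling, and R. Tibshirani, *Pathwise coordinate optimization*, Ann. Appl. Stat., 1 (2007), pp. 302–332.

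[5] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, Princeton, 1983.

[6] M. Hintermüller and A. Langer, *Subspace correction methods for a class of nonsmooth and nonadditive convex variational problems with mixed $L^1/L^2$ data-fidelity in image processing*, SIAM J. Imaging Sci., 6 (2013), pp. 2134–2173.

[7] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Springer, Berlin, 1983.

[8] C.-O. Lee and C. Nam, *Primal domain decomposition methods for the total variation minimization, based on dual decomposition*, SIAM J. Sci. Comput., 39 (2017), pp. B403–B423.

[9] J. Park, *Pseudo-linear convergence of an additive Schwarz method for dual total variation minimization*, Electron. Trans. Numer. Anal., 54 (2021), pp. 176–197.

[10] J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.

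[11] L. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.

[12] V. Sadhanala, Y.-X. Wang, A. J. Hu, and R. J. Tibshirani, *Multivariate trend filtering for lattice data*, arXiv:2112.14758.

[13] R. J. Tibshirani, *Adaptive piecewise polynomial estimation via trend filtering*, Ann. Statist., 42 (2014), pp. 285–323.

[14] P. Tseng and S. Yun, *A coordinate gradient descent method for nonsmooth separable minimization*, Math. Program., 117 (2009), pp. 387–423.
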